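# The Limits of Tuning in Top-Two Thompson Sampling with Many Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-two Thompson sampling for contextual selection (TTTS-C) attains the optimal posterior large deviations rate for selecting contextual best designs when its hyperparameter is well tuned and the number $n$ of contexts is fixed. We show that, in general, no tuning makes this optimality uniform in $n$. We consider independent contexts of finitely many types, with distinct design qualities, and budgets $T=bn\ln n$. The fair coin determines a threshold $b^\circ$. For regular parametric families and $b<b^\circ$, all tuning rules generate the same experiment up to a superpolynomially small total variation distance, even adaptive rules that know the true parameters. For Gaussian best-design selection with known variances and flat priors, we determine, for every $b$, the best exponent of the frequentist error probability that tuning can reach. In this model, the probability of correct selection tends to zero below $b^\circ$ under every tuning, and to one above $b^\circ$ under every tuning bounded away from 0 and 1. The threshold can be arbitrarily close to twice the budget that suffices after a small change to the policy.

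*MSC subject classification:* Primary 62F07; secondary 62C10, 62L05.

## 1. Introduction.

Contextual ranking and selection asks for the best design, or the top $m_c$ designs, in each of $n$ contexts that share one simulation budget. Shi, Peng, and Zhang [11] propose TTTS-C for this problem. The policy draws two different solutions from the posterior and picks a context in which they disagree. A coin with bias $\gamma(c)$ then decides which solution supplies the design to be simulated. For $m_c=1$ and fixed $n$, a well-tuned coin attains the optimal posterior large deviations rate [11, Corollaries 2 and 4].

When contexts are user profiles or product classes, $n$ is large, and one would like the guarantee to be uniform in $n$. All contexts can be solved together only when each has error probability of about $1/n$, so the relevant budgets are $T=bn\ln n$. Extrapolating the optimal rate to these budgets predicts an error of $n^{-b/b^*}$ per context. Extrapolating the rate of the fair coin predicts $n^{-b/b^\circ}$. The constants are defined in (2) and satisfy $b^*\le b^\circ\le 2b^*$.

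We show that the first prediction can fail for every way of tuning the coin. With many unresolved contexts, two independent posterior draws almost always disagree somewhere. This is noted in [11] as a computational advantage. However, it also makes the two draws exchangeable, and a coin that chooses between exchangeable draws has no effect. By the time the coin starts to matter, the samples needed for a correct selection have already been spent.

Our contribution has three parts. All of them concern independent contexts of finitely many types, with distinct qualities in each context.

First, for regular parametric families and arbitrary $m_c$, all tuning rules are statistically indistinguishable when $b<b^\circ$, and no solution has a non-negligible posterior probability (Theorem 1).

Second, for Gaussian best-design selection with known variances and flat priors, every tuning rule has frequentist error at least $n^{-s(b)-o(1)}$ in each context, where $s(b)$ is explicit (Theorem 2). This exponent is sharp for every $b$, and the probability of correct selection (PCS) has its threshold at $b^\circ$ (Theorems 3 and 4).

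Third, in the same Gaussian model, redrawing the two candidates after the context has been chosen gives error at most $n^{-b/b^*+o(1)}$ (Proposition 2). For $b^*<b<b^\circ$, the modified policy has PCS tending to one, whereas every tuned version of TTTS-C has PCS tending to zero.

### 1.1. Related work.

Russo [9] introduces top-two Thompson sampling (TTTS) for one context and proves that the fair coin loses at most a factor of two. Shang et al. [10] analyze Gaussian priors. Jourdan and Degenne [5] compute the loss of the fair coin on the instance in our Example 2. We show that with many contexts this loss is imposed on every coin.

The closest negative result is due to You et al. [13]. They give a single-context top-$m$ example, with $m>1$, in which a top-two rule with the optimally set coin is suboptimal. Our obstruction already occurs for $m_c=1$, where tuning is optimal for each fixed $n$. It covers all history-dependent coins, and we compute its exact cost. The information-directed selection rules of [8, 13] inspect the two candidates before setting the coin. They are not tuning rules, and our lower bounds do not apply to them.

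For $m_c=1$, the rule to which TTTS-C reduces within a context is the exploration sampling of Kasy and Sautmann [6]. Ariu et al. [1] correct its analysis and show that its posterior rate need not be its frequentist rate. Li and Wan [7] show that attaining an optimal limiting allocation can even preclude exponential decay of the error. Our frequentist bounds therefore need a separate argument. Gabillon et al. [4] and Du et al. [2] study other policies that share a budget among selection problems.

Section 2 formulates the problem, and Section 3 describes the symmetry of TTTS-C. Section 4 gives the lower bounds and the threshold. Section 5 treats optimal tuning and the modified policy, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem definition.

Contexts $c=1,\dots,n$ have disjoint finite design sets $\mathcal D_c$. Design $d$ produces independent observations with a fixed unknown parameter $\theta_d^*$, one coordinate $\mu_d^*$ of which is its quality. Observations and priors are independent across designs. The goal is to identify the set $\mathcal P_c$ of the $m_c$ best designs in every context, where $1\le m_c<|\mathcal D_c|$.

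Let $\mathcal E_t$ be the history after $t$ samples. For an $m_c$-subset $a\subset\mathcal D_c$, let $\pi_{t,c}(a)$ be the posterior probability that $a$ is the top-$m_c$ set. A solution $x=(x_c)_c$ has posterior probability $p_t(x)=\prod_c\pi_{t,c}(x_c)$. After $T$ samples we select a maximizer of $p_T$, which is the Bayesian decision used in [11].

Let $\mathrm{err}_c$ be the probability, under the true parameters, that the selection is wrong in context $c$. Let PCS be the probability that it is right in all contexts. Our bounds on $\mathrm{err}_c$ are uniform in $c$, so they also cover the worst-case and average criteria of [11].

### 2.1. Assumptions.

**Assumption 1.** Every context is a copy of one of finitely many fixed selection problems, called types. The proportion of each type converges as $n\to\infty$. The true qualities within a context are distinct.

Write $k=\max_c|\mathcal D_c|$ and $|w|=\sum_dw_d$. If $f_c$ depends only on the type of $c$, write $\langle f_c\rangle=\lim_n n^{-1}\sum_cf_c$. We omit $c$ when discussing one context. With $D$ denoting Kullback–Leibler divergence, the rate function of a context is

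$$
G(w)=\min_{i\in\mathcal P,\ j\notin\mathcal P}\ \inf_{\mu_j\ge\mu_i}\big\{w_iD(\theta_i^*\|\theta_i)+w_jD(\theta_j^*\|\theta_j)\big\}. \tag{1}
$$

It is nondecreasing, concave, and homogeneous of degree one.

**Assumption 2.** For each type, $G$ is continuous and is positive on positive vectors. When the type is run alone under any sequential policy, the following hold almost surely.

1. The posterior of each $\mu_d$ is atomless and charges every open subinterval of a fixed interval whose interior contains all true qualities. It converges weakly to the point mass at $\mu_d^*$ if $d$ is sampled infinitely often.
2. If $N_r$ is the vector of sample counts after $r$ steps, then $-r^{-1}\ln(1-\pi_r(\mathcal P))-G(N_r/r)\to0$.

These are the posterior properties derived in [11, Theorem 1, Corollary 3, and Lemma 4] for compact parametric families with nuisance parameters. That paper uses average sampling probabilities, which differ from $N_r/r$ by $o(1)$.

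Let $\Gamma_c(\gamma)$ be the maximum of $G_c$ over probability vectors giving total weight $\gamma$ to $\mathcal P_c$, and let $\Gamma_c^*=\max_\gamma\Gamma_c(\gamma)$. Define

$$
b^\circ=\big\langle 1/\Gamma_c(1/2)\big\rangle,\qquad b^*=\big\langle 1/\Gamma_c^*\big\rangle. \tag{2}
$$

The optimal rate in [11] is $(\sum_c1/\Gamma_c^*)^{-1}\sim1/(nb^*)$. As in [9], half of an optimal allocation can be completed to an allocation with $\gamma=1/2$. Hence $b^*\le b^\circ\le2b^*$.

### 2.2. The Gaussian model.

In the *Gaussian model*, Assumption 1 holds, $m_c=1$, and design $d$ produces $N(\mu_d^*,\sigma_d^2)$ observations with known $\sigma_d>0$. The prior is flat on $\mathbb R$. Each design receives one initial observation, which is not charged to $T$. Assumption 2 is verified for this model in Appendix B.

In each context, label the best design 1. Then $G=\min_{j\ge2}G_j$, where

$$
G_j(w)=\frac{(\mu_1^*-\mu_j^*)^2}{2(\sigma_1^2/w_1+\sigma_j^2/w_j)}. \tag{3}
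$$

Each $G_j$ is strictly increasing in $w_j$. Thus, for $0<\gamma<1$, the value $\Gamma(\gamma)$ is attained at a unique vector $u(\gamma)$, at which all the $G_j$ are equal. Put $w^\circ=u(1/2)/\Gamma(1/2)$, so that $G_j(w^\circ)=1$ for all $j$. Let $w^*$ minimize $|w|$ subject to $G(w)\ge1$. Then $b^\circ=\langle|w_c^\circ|\rangle$, $b^*=\langle|w_c^*|\rangle$, and the optimal coin is $\gamma^*=w_1^*/|w^*|$.

## 3. Top-two Thompson sampling.

Step $t=0,1,\dots$ of TTTS-C [11, Algorithms 1–4] proceeds as follows.

1. Draw $X\sim p_t$. Redraw from $p_t$ until a solution $Y\ne X$ appears.
2. Choose $C_t$ uniformly from $\{c:X_c\ne Y_c\}$.
3. With probability $\gamma_t(C_t)$, sample a design $D_t$ chosen uniformly from $X_{C_t}\setminus Y_{C_t}$. Otherwise, choose it uniformly from $Y_{C_t}\setminus X_{C_t}$.

We call $(X_{C_t},Y_{C_t})$ the *proposed pair*. For $n=m_1=1$, the policy is TTTS.

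A *tuning rule* is any choice of $\mathcal E_t$-measurable vectors $\gamma_t\in[0,1]^n$. It may depend on $n$, on $T$, and on the true parameters. It is *$\kappa$-interior* if all its values lie in $[\kappa,1-\kappa]$, where $\kappa>0$ does not depend on $n$.

Define

$$
g_{t,c}=1-\sum_a\pi_{t,c}(a)^2,\qquad V_t=\sum_cg_{t,c},\qquad q_t=\prod_c(1-g_{t,c})\le e^{-V_t}. \tag{4}
$$

Two independent posterior draws disagree in context $c$ with probability $g_{t,c}$. They agree in all contexts with probability $q_t=\sum_xp_t(x)^2$.

Call a step *direct* if the first redraw already differs from $X$. The *symmetric policy* draws $(X,Y)$ from $p_t\otimes p_t$ conditioned on $X\ne Y$, and then performs steps 2 and 3 with a fair coin.

**Lemma 1.** *For every $n$ and every tuning rule, step $t$ is direct with conditional probability $1-q_t$. Given a direct step, $(C_t,D_t)$ has the same law as under the symmetric policy. Under that policy,*

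$$
\mathbb P(X_c=a,\ Y_c=a'\mid\mathcal E_t,\ C_t=c)=\frac{\pi_{t,c}(a)\pi_{t,c}(a')}{g_{t,c}},\qquad a\ne a'. \tag{5}
$$

Since $q_t\le\max_xp_t(x)$, tuning can change the law of a step by at most the posterior probability that the current selection is entirely correct.

The right side of (5) involves only context $c$. We call the single-context policy that uses (5) and a fair coin the *exploration chain*. For $m_c=1$, it samples $d$ with probability proportional to $\pi(d)(1-\pi(d))$, as in [6]. The symmetric policy interleaves $n$ independent exploration chains, advancing one of them at each step.

The next lemma is a counterpart of [11, Lemma 3] that holds at all times and for all $n$.

**Lemma 2.** *Under TTTS-C with any tuning rule, for $a\ne a'$,*

$$
\mathbb P(C_t=c,\ X_c=a,\ Y_c=a'\mid\mathcal E_t)\le\frac{2e\,\pi_{t,c}(a)\pi_{t,c}(a')}{V_t}, \tag{6}
$$

$$
\mathbb P(C_t=c\mid\mathcal E_t)\ge\frac{g_{t,c}}{4V_t}. \tag{7}
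$$

*The symmetric policy also satisfies (6).*

## 4. Asymptotics.

From now on, $T=\lfloor bn\ln n\rfloor$ with $b>0$ fixed, and $n\to\infty$.

### 4.1. Tuning below the fair-coin threshold.

**Theorem 1.** *Under Assumptions 1 and 2, let $b<b^\circ$ and $b/b^\circ<s<1$. For all sufficiently large $n$, every tuning rule has the following properties.*

*(a) The laws of the first $T$ sampled designs and observations under TTTS-C and under the symmetric policy are within total variation distance $\exp(-n^{1-s})$.*

*(b) With probability at least $1-\exp(-n^{1-s})$,*

$$
\max_{t\le T}\max_xp_t(x)\le\exp(-n^{1-s}).
$$

Thus no tuning rule reaches a fixed level of posterior confidence, to first order, before the budget $b^\circ n\ln n$.

### 4.2. Characterizing the error exponent.

In the Gaussian model, a typical context holds about $w^\circ\ln n$ samples when the coin starts to matter. These samples cannot be reassigned. This suggests that error $n^{-s}$ costs $B(s)\,n\ln n$ samples, where

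$$
B_c(s)=\min\big\{|w|:\ G_c(w)\ge s,\ \ w\ge\min(s,1)\,w_c^\circ\big\},\qquad B(s)=\langle B_c(s)\rangle. \tag{8}
$$

The vector inequality is coordinatewise.

**Proposition 1.** *The minimizer $w^{(s)}$ in (8) and the vector $w^*$ are unique and continuous in the means. The function $B$ is a continuous increasing bijection of $(0,\infty)$, with $B(s)=sb^\circ$ for $s\le1$ and $B(s)\ge sb^*$ for all $s$. If there is one type and $w^\circ\ne w^*$, then $B(s)=sb^*$ if and only if*

$$
s\ge s_{\rm crit}:=\max_d\,w_d^\circ/w_d^*.
$$

Let $s(b)=B^{-1}(b)$. In particular, $s(b)=b/b^\circ$ for $b\le b^\circ$.

**Theorem 2 (Lower bound).** *In the Gaussian model, uniformly over all tuning rules,*

$$
\min_c\mathrm{err}_c\ge n^{-s(b)-o(1)}.
$$

*If $b<b^\circ$, then $\mathrm{PCS}\to0$. If $b\ge b^\circ$, then $1-\mathrm{PCS}\ge n^{1-s(b)-o(1)}$.*

**Theorem 3 (Threshold).** *In the Gaussian model, the following hold.*

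*(a) If $b<b^\circ$, every tuning rule has $\mathrm{err}_c=n^{-b/b^\circ+o(1)}$, uniformly in $c$. The same holds at $b=b^\circ$ for every $\kappa$-interior rule.*

*(b) If $b>b^\circ$, every $\kappa$-interior rule has $\mathrm{PCS}\to1$.*

The proofs use the clock $S_t=\sum_{\tau<t}1/V_\tau$. By Lemma 2, context $c$ is selected at a rate comparable to $g_{t,c}$ per unit of this clock. We first use concentration across contexts to find how far the clock advances within the budget. We then show that a clock value of $n^s$ gives frequentist error $n^{-s+o(1)}$.

**Example 1 (Two designs).** Let every context have two designs with gap 1 and standard deviations $\rho>1$ and 1. Then $w^\circ=2(1+\rho^2)(1,1)$ and $w^*=2(1+\rho)(\rho,1)$, so

$$
b^\circ=4(1+\rho^2),\qquad b^*=2(1+\rho)^2,\qquad s_{\rm crit}=\frac{1+\rho^2}{1+\rho}.
$$

For $\rho=10$, the threshold is $404\,n\ln n$, while the optimal rate predicts $242\,n\ln n$. Tuning can recover the optimal exponent only for errors of order $n^{-101/11}$ or smaller.

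**Example 2 (Equal variances).** Let every context have $k\ge3$ unit-variance designs, and let the distinct gaps $\mu_1^*-\mu_j^*$ tend to 1. In the limit, $w_1^\circ=(k-1)w_j^\circ=2k$ and $w_1^*=\sqrt{k-1}\,w_j^*=2(1+\sqrt{k-1})$. Therefore

$$
\frac{b^\circ}{b^*}\to\frac{2k}{(1+\sqrt{k-1})^2},\qquad s_{\rm crit}\to\frac{k}{1+\sqrt{k-1}}.
$$

For $k=50$, these limits are $25/16$ and $25/4$.

In both examples, $b^\circ/b^*$ can be arbitrarily close to 2, and $s_{\rm crit}$ is unbounded.

## 5. Extensions of TTTS-C.

### 5.1. Optimal tuning of the hyperparameter.

Above the threshold, the bound of Theorem 2 is approached by first completing the allocation of the best design and then those of its competitors.

Fix $s>1$ and $\kappa\in(0,1/2)$. In context $c$, let $\hat d$ be the design with the largest sample mean. Let $\hat w_1$ be the best design's coordinate of $w^{(s)}$, computed from the sample means. Set

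$$
\gamma_t(c)=\begin{cases}1-\kappa,&\text{if $\hat d$ has fewer than $\hat w_1\ln n$ observations},\\ \kappa,&\text{otherwise}.\end{cases} \tag{9}
$$

This rule does not use the true means.

**Theorem 4.** *In the Gaussian model, if $(1-2\kappa)b>B(s)$, then rule (9) gives $\max_c\mathrm{err}_c\le n^{-s+o(1)}$.*

By Theorems 2–4, the supremum of the error exponents attainable by tuning is exactly $s(b)$, for every $b>0$.

### 5.2. Redrawing the candidates.

The *redrawn policy* chooses $C_t$ as TTTS-C does. It then discards $X$ and $Y$ and performs a fresh step of single-context TTTS in $C_t$. Its coin is the plug-in estimate of $\gamma_c^*$, clipped to $[\kappa,1-\kappa]$.

**Proposition 2.** *In the Gaussian model, if $\kappa>0$ and every $\gamma_c^*$ lies in $[\kappa,1-\kappa]$, the redrawn policy has $\max_c\mathrm{err}_c\le n^{-b/b^*+o(1)}$.*

A union bound and Theorem 2 give the following separation.

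**Corollary 1.** *Under the conditions of Proposition 2, if $b^*<b<b^\circ$, then $\mathrm{PCS}\to1$ under the redrawn policy, and $\mathrm{PCS}\to0$ under TTTS-C with every tuning rule.*

The loss therefore comes from using the same two draws to choose both the context and the design.

## 6. Conclusion.

The hyperparameter of TTTS-C acts only when two posterior draws agree in every context. With many contexts, this does not happen until the fair-coin budget has been spent. For Gaussian best-design selection, (8) gives the exact cost of this delay at every polynomial error level. For other families, and for $m_c>1$, Theorem 1 gives a posterior lower bound, while the exact frequentist exponent remains open.

## References

[1] Ariu K, Kato M, Komiyama J, McAlinn K, Qin C (2021) Policy choice and best arm identification: Asymptotic analysis of exploration sampling. arXiv:2109.08229.

[2] Du J, Gao S, Chen CH (2022) Rate-optimal contextual ranking and selection. arXiv:2206.12640.

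[3] Freedman D (1973) Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1(6):910–925.

[4] Gabillon V, Ghavamzadeh M, Lazaric A, Bubeck S (2011) Multi-bandit best arm identification. *Advances in Neural Information Processing Systems* 24.

[5] Jourdan M, Degenne R (2022) Non-asymptotic analysis of a UCB-based top two algorithm. arXiv:2210.05431.

[6] Kasy M, Sautmann A (2021) Adaptive treatment assignment in experiments for policy choice. *Econometrica* 89(1):113–132.

[7] Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

[8] Qin C, You W (2023) Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319.

[9] Russo D (2020) Simple Bayesian algorithms for best-arm identification. *Operations Research* 68(6):1625–1647.

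[10] Shang X, de Heide R, Ménard P, Kaufmann E, Valko M (2020) Fixed-confidence guarantees for Bayesian best-arm identification. *Proceedings of AISTATS*, 1823–1832.

[11] Shi X, Peng Y, Zhang G (2023) Top-two Thompson sampling for contextual top-$m_c$ selection problems. arXiv:2306.17704.

[12] Williams D (1991) *Probability with Martingales* (Cambridge University Press).

[13] You W, Qin C, Wang Z, Yang S (2023) Information-directed selection for top-two algorithms. *Conference on Learning Theory*. arXiv:2205.12086.

## Appendix A. Sampling probabilities.

Throughout the appendices, $\lambda=\ln n$. We repeatedly use

$$
1-\max_a\pi(a)\le g\le2\big(1-\max_a\pi(a)\big). \tag{10}
$$

*Proof of Lemma 1.* The first redraw equals $X$ with probability $q_t$. Given that it differs, $(X,Y)$ has the law used by the symmetric policy.

Under $p_t\otimes p_t$, the pairs $(X_c,Y_c)$ are independent across contexts. The choice of $C_t$ depends on them only through the events $\{X_c\ne Y_c\}$. This proves (5). The law (5) is symmetric in $a$ and $a'$, so both sides of the coin give the same law of $D_t$. ∎

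We use the following coupling. Each design has an infinite list of independent observations, which every policy reads in order. Each context has an exploration chain built from its own lists and its own randomization. The symmetric policy interleaves these chains.

TTTS-C copies step $t$ of the symmetric policy with probability $1-q_t$, generating its posterior draws from their conditional law. At the first step that is not copied, called the *split*, it takes a non-direct step and then continues on its own.

*Proof of Lemma 2.* We omit $t$. For $x\ne y$, the probability of $(X,Y)=(x,y)$ is $p(x)p(y)/(1-p(x))$. Moreover, $1-p(x)\ge1-\sqrt q\ge(1-q)/2$.

Let $J$ be a sum of independent Bernoulli variables with means $g_{c'}$, $c'\ne c$. The left side of (6) is at most

$$
\frac{2\pi_c(a)\pi_c(a')}{1-q}\,\mathbb E\frac1{1+J}.
$$

For the symmetric policy, the same holds without the factor 2. Now (6) follows from

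$$
\mathbb E\frac1{1+J}=\int_0^1\prod_{c'\ne c}(1-zg_{c'})\,dz\le e\int_0^1e^{-zV}dz=\frac{e(1-e^{-V})}{V}\le\frac{e(1-q)}V.
$$

For (7), put $v(x)=\sum_{c'}(1-\pi_{c'}(x_{c'}))$. We have $1-p(x)\le\min(1,v(x))$. Jensen's inequality and (10) give

$$
\mathbb P(C=c\mid X=x)\ge\frac{1-\pi_c(x_c)}{(1+v(x))\min(1,v(x))}\ge\frac{g_c}{4v(x)}.
$$

Since $\mathbb Ev(X)=V$, a second application of Jensen's inequality proves (7). ∎

## Appendix B. Single-context chains and proof of Theorem 1.

In the Gaussian model, let $N_d$ and $\hat\mu_d$ be the current count and sample mean, including the initial observation. Write $\pi_d=\pi(\{d\})$ and

$$
Z_j=\frac{\hat\mu_1-\hat\mu_j}{\sqrt{\sigma_1^2/N_1+\sigma_j^2/N_j}},\qquad j\ge2.
$$

With $\Phi$ the standard normal distribution function,

$$
\pi_1\le\Phi(Z_j)\le1-\pi_j,\qquad \pi_j\le\Phi(-Z_j)\le1-\pi_1\le\sum_{i\ge2}\Phi(-Z_i). \tag{11}
$$

Assumption 2(1) is immediate. If designs 1 and $j$ are both sampled infinitely often, the strong law and the normal tail asymptotics give $-\ln\Phi(-Z_j)=G_j(N_r)+o(r)$. Otherwise, both $Z_j$ and $G_j(N_r)$ stay bounded. Hence (11) implies Assumption 2(2).

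The next proof follows the method of Russo [9]; see also [1, 10].

**Lemma 3.** *Consider one context with distinct qualities.*

*(a) Under Assumption 2, the exploration chain satisfies $\limsup_r(-r^{-1}\ln g_r)\le\Gamma(1/2)$ almost surely.*

*(b) In the Gaussian model, consider either the exploration chain, with $\gamma=1/2$, or TTTS with $\kappa$-interior coins that converge to a constant $\gamma$ whenever all designs are sampled infinitely often. Then $N_r/r\to u(\gamma)$ and $-r^{-1}\ln g_r\to\Gamma(\gamma)$ almost surely.*

*Proof.* Take $\kappa=1/2$ for the exploration chain. Let $\rho_d$ be the posterior probability that $d$ belongs to the top set. Both policies sample $d$ with probability at least $\kappa\rho_d(1-\rho_d)/k$.

Suppose that $d$ is sampled finitely often. Choose a compact interval $I$ that has all true qualities in its interior and lies in the interior of the interval in Assumption 2. The posterior of $\mu_d$ is eventually fixed, with positive mass on both sides of $I$. Every other posterior either becomes fixed or concentrates at its true value, so its mass on $I$ stays bounded away from zero.

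By independence, $\rho_d$ stays bounded away from 0 and 1. This contradicts the conditional Borel–Cantelli lemma [12]. Hence all designs are sampled infinitely often, and $\pi_r(\mathcal P)\to1$.

Under (5), one of $a,a'$ equals $\mathcal P$ with probability at least $\pi_r(\mathcal P)$. On that event, the sampled design lies in $\mathcal P$ with probability $1/2$. The martingale strong law shows that the share of $\mathcal P$ tends to $1/2$. Under TTTS, the first draw equals $\mathcal P$ with probability tending to one, so the share tends to $\gamma$. Assumption 2(2) and (10) now give $g_r\ge e^{-r\Gamma(\gamma)-o(r)}$ in both cases. This proves (a).

For (b), each $j\ge2$ is sampled with probability at most

$$
3\pi_j/g_r\le\exp\big\{-r\big(G_j(N_r/r)-\Gamma(\gamma)\big)+o(r)\big\}.
$$

For any $\eta>0$, these probabilities are summable over the steps with $N_{r,j}/r>u_j(\gamma)+\eta$. Only finitely many such steps sample $j$, so $\limsup N_{r,j}/r\le u_j(\gamma)$. Since the shares sum to $1+o(1)$, they converge to $u(\gamma)$. The rate follows from Assumption 2(2). ∎

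**Lemma 4.** *Suppose that a policy interleaves independent chains whose laws depend only on their types. Suppose that, almost surely, $g_r>0$ for all $r$ and $\limsup_r(-r^{-1}\ln g_r)\le\hat\Gamma_c$, where $\hat\Gamma_c>0$. Put $\hat b=\langle1/\hat\Gamma_c\rangle$. For every $s>b/\hat b$, there is $\delta>0$ such that, for large $n$,*

$$
\mathbb P\big(V_t\ge\delta n^{1-s}\text{ for all }t\le T\big)\ge1-e^{-\delta^2n}.
$$

*Proof.* Choose $s'\in(b/\hat b,s)$. Call a chain *slow* if $g_r>n^{-s}$ for all $r\le s'\lambda/\hat\Gamma_c$. Each chain is slow with probability tending to one. By Hoeffding's inequality, all but $\delta n$ chains are slow with probability at least $1-e^{-\delta^2n}$.

On this event, suppose that at most $\delta n$ contexts have $g_{t,c}>n^{-s}$ at time $t$. Then all but $2\delta n$ chains have taken more than $s'\lambda/\hat\Gamma_c$ steps. Hence $t\ge(s'\hat b-O(\delta)-o(1))n\lambda$, which exceeds $T$ for small $\delta$. ∎

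*Proof of Theorem 1.* Choose $s'\in(b/b^\circ,s)$. By Lemmas 3(a) and 4, the symmetric policy has $q_t\le\exp(-\delta n^{1-s'})$ for all $t\le T$, except with probability $e^{-\delta^2n}$. The probability of a split before $T$ is therefore at most

$$
e^{-\delta^2n}+T\exp(-\delta n^{1-s'}).
$$

This proves (a). Part (b) follows from the same coupling and $\max_xp_t(x)\le\sqrt{q_t}$. ∎

## Appendix C. The budget function.

*Proof of Proposition 1.* In the variables $1/w_d$, the constraints in (8) are linear and the objective is strictly convex. This gives uniqueness of $w^{(s)}$, and the same argument applies to $w^*$. The vector $u(1/2)$ is the unique maximizer of a continuous function on a compact set, so $w^\circ$ is continuous in the means. Both minimization problems are strictly feasible and have locally bounded sublevel sets. The maximum theorem gives continuity of their minimizers.

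For $s\le1$, the minimizer is $sw^\circ$. For $s'>s\ge1$, concavity of $G$ shows that

$$
w^\circ+\frac{s-1}{s'-1}\big(w^{(s')}-w^\circ\big)
$$

is feasible at level $s$. Its total is smaller than $|w^{(s')}|$, so $B_c$ is strictly increasing. Scaling gives $B_c(s')\le(s'/s)B_c(s)$ for all $s'>s>0$, which implies continuity.

Removing the second constraint in (8) gives $B_c(s)\ge s|w^*|$. Equality holds exactly when $sw^*\ge\min(s,1)w^\circ$. If $w^\circ\ne w^*$, then $|w^\circ|>|w^*|$, so $s_{\rm crit}>1$ and this condition is equivalent to $s\ge s_{\rm crit}$. ∎

## Appendix D. The lower bound.

The remaining proofs concern the Gaussian model. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly over the tuning rules under consideration. The numbers $\eta,\delta>0$ are small and fixed before $n\to\infty$. Constants in $O(\eta)$ and $O(\delta)$ depend only on the types and on upper bounds for $b$ and $s$.

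We use a standard counting inequality (cf. [3]). If adapted indicators $I_t$ have conditional means $h_t$, then with probability at least $1-2e^{-y}$, all partial sums satisfy

$$
\tfrac12\sum h_t-y\le\sum I_t\le2\sum h_t+y. \tag{12}
$$

This follows from the maximal inequality for the supermartingales $\exp\sum(I_t-2h_t)$ and $\exp\sum(h_t/2-I_t)$.

### D.1. The end of the symmetric phase.

Call a context *regular* if the following hold.

- Every sample mean based on at least $\eta\lambda$ entries of one of its lists is within $\eta$ of the true mean.
- Its exploration chain satisfies $\|N_r/r-u(1/2)\|_\infty\le\eta$ for all $r\ge\eta\lambda$.
- Its exploration chain satisfies $|\ln g_r+r\Gamma(1/2)|\le\eta(r+\lambda)$ for all $r\ge0$.

By the strong law and Lemma 3(b), each context is regular with probability tending to one. These events are independent, so all but $\delta n$ contexts are regular w.o.p.

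Suppose that a regular context has $N_d\ge\eta\lambda$ for all $d$. Then $Z_j>0$ and $Z_j^2/2=(1+O(\eta))G_j(N)$. The normal tail bounds, (10), and (11) give, for bounded $x>0$ and large $n$,

$$
\begin{gathered}
1-\pi_1\le n^{-\eta^2},\\
\pi_j\ge n^{-x}\ \Longrightarrow\ G_j(N)\le(x+O(\eta))\lambda,\\
g\le n^{-x}\ \Longrightarrow\ G(N)\ge(x-O(\eta))\lambda.
\end{gathered} \tag{13}
$$

Let $t_0$ be the first time at which at most $\delta n$ contexts have $g_{t,c}>n^{-(1-\eta)}$. Before $t_0$, we have $V_t\ge\delta n^\eta$.

**Lemma 5.** *Under every tuning rule, w.o.p., if $t_0\le T$, then all but $3\delta n$ contexts are regular and have counts $(w^\circ+O(\eta))\lambda$ at time $t_0$.*

We call these contexts *good*. The estimates (13) hold in them at all times $t\ge t_0$.

*Proof.* A split before $\min(t_0,T)$ has probability at most $T\exp(-\delta n^\eta)$. Thus w.o.p. all contexts follow their exploration chains until then.

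By (6), a step before $t_0$ selects a context with $g\le1/n$ with conditional probability at most $2e/(\delta n^\eta)$. By (12) with $y=\sqrt n$, there are $o(n)$ such steps before $\min(t_0,T)$ w.o.p.

Discard the contexts selected in these steps, the irregular contexts, and those with $g_{t_0,c}>n^{-(1-\eta)}$. At most $3\delta n$ contexts are discarded. A remaining chain that has taken $r$ steps satisfies $g_r\le n^{-(1-\eta)}$, so regularity gives $r\ge(1-O(\eta))\lambda/\Gamma(1/2)$. It also satisfies $g_{r-1}>1/n$, which gives $r\le(1+O(\eta))\lambda/\Gamma(1/2)$. The bound on $N_r/r$ completes the proof. ∎

**Lemma 6.** *Under every tuning rule and for every $s>s(b)$, we have $S_T\le n^s$ w.o.p.*

*Proof.* It suffices to find $s'<s$ and $\delta>0$ such that, w.o.p., $V_t\ge\delta n^{1-s'}$ for all $t\le T$. For $b<b^\circ$, this follows from Lemma 4 and Theorem 1.

For $b\ge b^\circ$, choose $s'\in(s(b),s)$, so that $s'>1$. Suppose that at some $t\le T$ at most $\delta n$ contexts have $g_{t,c}>n^{-s'}$. Then $t\ge t_0$. By Lemma 5 and (13), all but $4\delta n$ contexts have counts satisfying

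$$
N\ge(1-O(\eta))w^\circ\lambda,\qquad G(N)\ge(1-O(\eta))s'\lambda.
$$

After rescaling, these counts are feasible in (8), so $|N|\ge(1-O(\eta))B_c(s')\lambda$. Summing gives $t\ge(B(s')-O(\eta+\delta)-o(1))n\lambda$. Since $B(s')>b$, this is impossible for small $\eta$ and $\delta$. ∎

### D.2. Proof of Theorem 2.

Fix $s(b)<s<s_1<s_2$. For each context we construct an event $F_c$, determined by its initial observations $\xi_d$, with $\mathbb P(F_c)=n^{-s_2+o(1)}$. We then show that, uniformly on $F_c$,

$$
\mathbb P\big(\text{context $c$ is selected correctly and }S_T\le n^s\mid\mathcal E_0\big)=o(1). \tag{14}
$$

We use the fact that $S_{t+1}$ is $\mathcal E_t$-measurable. Consequently, events with conditional probability at most $h/V_t$ at step $t$ occur at most $hn^s$ times in expectation over the steps with $S_{t+1}\le n^s$.

**Case 1: two designs.** Let

$$
F_c=\Big\{\xi_2-\xi_1\ge\sqrt{2s_2\lambda(\sigma_1^2+\sigma_2^2)}\Big\}.
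$$

Until the context is sampled again, $\pi_1\le n^{-s_2}$. By (6), it is sampled with conditional probability at most $4en^{-s_2}/V_t$. The probability that it is sampled while $S_{t+1}\le n^s$ is therefore $O(n^{s-s_2})$. If it is not sampled, its selection is wrong. This proves (14).

**Case 2: at least three designs.** Let

$$
F_c=\Big\{\xi_1\le\mu_1^*-\sigma_1\sqrt{2s_2\lambda},\quad|\xi_j-\mu_j^*|\le1\text{ for all }j\ge2\Big\}.
$$

Given $\mathcal E_0$, with probability $1-o(1)$ all future sample means of the designs $j\ge2$ stay within $\lambda^{1/4}$ of their true values. Consider the times before this fails and before design 1 is sampled again. At these times, (11) gives

$$
\pi_1\le\exp\Big\{-(1-o(1))\frac{s_2\lambda\,\sigma_1^2}{\sigma_1^2+\sigma_j^2/N_j}\Big\},\qquad j\ge2.
$$

Hence $\pi_1\le n^{-\zeta}$ for a constant $\zeta>0$. Moreover, there is a constant $L$ such that $\pi_1\le n^{-s_1}$ as soon as some $N_j\ge L$.

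While all $N_j<L$, any two designs $i,j\ge2$ have a standardized difference of order $O(\lambda^{1/4})$. Each beats the other with posterior probability at least $n^{-o(1)}$. Since there are at least two such designs and $\pi_1\le n^{-\zeta}$, (10) gives $g\ge n^{-o(1)}$. By (6) and (7), the conditional probability of sampling design 1 is then at most

$$
\frac{4e\pi_1}{V_t}\le n^{-\zeta+o(1)}\,\mathbb P(C_t=c\mid\mathcal E_t).
$$

The context is chosen at most $kL$ times in this stage. Thus design 1 is sampled in this stage with probability $o(1)$.

Once some $N_j\ge L$, design 1 is sampled with conditional probability at most $4en^{-s_1}/V_t$. The probability that this happens while $S_{t+1}\le n^s$ is $O(n^{s-s_1})$. Outside these events, $S_T\le n^s$ implies $\pi_1\le n^{-\zeta}<1/k$ at time $T$, so the selection is wrong. This proves (14).

**Completion.** Lemma 6 and (14) give $\mathrm{err}_c\ge n^{-s_2-o(1)}$. The events $F_c$ are independent. Applying (14) to the first context in which $F_c$ occurs gives, for every $A$,

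$$
1-\mathrm{PCS}\ge(1-o(1))\Big(1-\exp\big(-n^{1-s_2-o(1)}\big)\Big)-O(n^{-A}).
$$

If $b<b^\circ$, we can take $s_2<1$, and then $\mathrm{PCS}\to0$. The other claims follow by letting $s_2\downarrow s(b)$. ∎

## Appendix E. The upper bounds.

TTTS-C, the symmetric policy, and the redrawn policy all satisfy

$$
\mathbb P\big(C_t=c,\text{ the proposed pair is }(i,j)\mid\mathcal E_t\big)\le11\,\pi_i\pi_j/V_t. \tag{15}
$$

For the redrawn policy, the context is chosen with probability at most $2eg/V_t$, and the fresh pair has probability $\pi_i\pi_j/(1-\pi_i)\le2\pi_i\pi_j/g$. That policy also satisfies (7).

### E.1. From the clock to the error.

**Lemma 7.** *Consider any of these three policies with a $\kappa$-interior coin. For all $\bar s,A>0$, there is a constant $K$ such that, with probability $1-O(n^{-A})$, every context has at most $K\lambda$ samples at all times $t$ with $S_t\le n^{\bar s}$.*

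*Proof.* Let $\Delta>0$ be the smallest gap between two means in the same context. Call a design *saturated* if it has at least $K_0\lambda$ observations. For large $K_0$, a union bound shows that, with probability $1-O(n^{-A})$, all sample means of saturated designs are always within $\Delta/4$ of the truth. Increasing $K_0$ if necessary, any two saturated designs in a context then satisfy $\pi_i\pi_j\le n^{-\bar s-A-1}$.

By (15), a pair satisfying this inequality is proposed while $S_{t+1}\le n^{\bar s}$ with probability $O(n^{-A})$. Otherwise, every proposed pair contains an unsaturated design, and the coin chooses such a design with probability at least $\kappa$. This can happen at most $kK_0\lambda$ times in a context.

Apply (12) to these coin tosses with $y=(A+1)\lambda$, and take a union bound over contexts. The number $R$ of steps in any context satisfies $\kappa R/2-(A+1)\lambda\le kK_0\lambda$. ∎

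**Lemma 8.** *Consider TTTS-C or the redrawn policy with a $\kappa$-interior coin. If $n^s\le S_T\le n^{\bar s}$ w.o.p. for constants $0<s<\bar s$, then $\max_c\mathrm{err}_c\le n^{-s+o(1)}$.*

*Proof.* Fix $c$ and $s'\in(0,s)$. By Lemma 7, context $c$ has $O(\lambda)$ samples at time $T$, except with probability $O(n^{-s})$.

If $g_{t,c}>n^{-s'}$ for all $t<T$, then by (7) its conditional selection probabilities sum to at least $n^{s-s'}/4$. By (12), this is w.o.p. incompatible with having $O(\lambda)$ samples. Hence, except with probability $O(n^{-s})$, there are a time $t<T$ and a design $i$ with $\pi_i\ge1-n^{-s'}$ at time $t$. Define $z_n$ by $\Phi(-z_n)=n^{-s'}$.

Suppose that $i\ne1$. Then $Z_i\le-z_n$ by (11). For fixed counts, $Z_i$ is normal with positive mean and unit variance. A union bound over the $O(\lambda^2)$ possible counts bounds this case by $n^{-s'+o(1)}$.

Suppose that $i=1$ and the final selection is $j\ne1$. Then $Z_j\ge z_n$ at time $t$. At time $T$, we have $\pi_j\ge1/k$, so $Z_j\le z_0:=-\Phi^{-1}(1/k)$. Let $W,W'$ be the values of $\hat\mu_1-\hat\mu_j$ at the two times. Let $v\ge v'$ be the corresponding values of $\sigma_1^2/N_1+\sigma_j^2/N_j$. Since $z_0\ge0$,

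$$
W-W'\ge(z_n-z_0)\sqrt v.
$$

For fixed counts at both times, $W-W'$ is a centered normal variable with variance $v-v'\le v$. A union bound over the $O(\lambda^4)$ possible counts again gives $n^{-s'+o(1)}$. Finally, let $s'\uparrow s$. ∎

**Lemma 9.** *Consider the symmetric policy or the redrawn policy, and suppose that its chains satisfy $-r^{-1}\ln g_r\to\hat\Gamma_c>0$ almost surely. Put $\hat b=\langle1/\hat\Gamma_c\rangle$. For $0<s<b/\hat b$, we have $S_T\ge n^s$ w.o.p.*

*Proof.* Fix $A$, and take $K$ from Lemma 7 with $\bar s=s$. Choose $s<s'<s''<b/\hat b$. Call a chain *fast* if $g_r\le n^{-s'}$ for all $r\ge s''\lambda/\hat\Gamma_c$. By Hoeffding's inequality, all but $\delta n$ chains are fast w.o.p.

Suppose that $S_T<n^s$. By (15), the conditional probabilities of choosing a context with $g\le n^{-s'}$ sum to at most $11n^{1+s-s'}$. By (12), there are $o(n)$ such steps w.o.p. The other steps in fast chains number at most $(s''\hat b+o(1))n\lambda$. The remaining chains use at most $\delta Kn\lambda$ steps, except with probability $O(n^{-A})$.

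Thus $T\le(s''\hat b+\delta K+o(1))n\lambda$, which is false for small $\delta$. Since $A$ was arbitrary, the lemma follows. ∎

*Proof of Proposition 2.* The redrawn policy interleaves independent TTTS chains. By Proposition 1, their coins converge to $\gamma_c^*$ whenever all designs are sampled infinitely often. Lemma 3(b) gives $\hat\Gamma_c=\Gamma_c^*$. Lemmas 4 and 9 then show that $n^s\le S_T\le n^{\bar s}$ w.o.p. whenever $0<s<b/b^*<\bar s$. Apply Lemma 8 and let $s\uparrow b/b^*$. ∎

*Proof of Theorem 3(a).* Let $0<s<\min(b/b^\circ,1)$, and choose $b'$ with $sb^\circ<b'<\min(b,b^\circ)$. Apply Lemma 9 to the symmetric policy at budget $\lfloor b'n\lambda\rfloor$, and transfer the result by Theorem 1. Since the clock is increasing, every tuning rule satisfies

$$
S_T\ge n^s\quad\text{w.o.p. for every }0<s<\min(b/b^\circ,1). \tag{16}
$$

For $\kappa$-interior rules, Lemmas 6 and 8 now give the upper bound, and Theorem 2 gives the lower bound. When $b<b^\circ$, Theorem 1 transfers the result from the fair coin to all tuning rules. ∎

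### E.2. Proofs of Theorems 3(b) and 4.

In both cases $b>b^\circ$ and the rule is $\kappa$-interior. For Theorem 3(b), set $s=1+\eta$. For Theorem 4, use the given $s>1$. We prove that $S_T\ge n^s$ w.o.p. Lemmas 6 and 8 then give $\max_c\mathrm{err}_c\le n^{-s+o(1)}$, which implies both results.

Fix $A$, take $K$ from Lemma 7 with $\bar s=s$, and work on the event $S_T<n^s$. We derive a contradiction outside an event of probability $O(n^{-A})$.

**Step 1: Reduction to good contexts.** By (16), $S_T\ge n^{1-\eta/2}$ w.o.p. On the other hand,

$$
S_{\min(t_0,T)}\le T/(\delta n^\eta)=o(n^{1-\eta/2}).
$$

Hence $t_0<T$. By Lemmas 5 and 7, the contexts that are not good use at most $3\delta Kn\lambda$ samples.

**Step 2: Exceptional steps.** Call a step *exceptional* if one of the following holds in the chosen context.

1. The proposed pair excludes design 1, and $1-\pi_1\le n^{-\eta^2}$.
2. The proposed pair contains a design $j\ge2$ with $\pi_j\le n^{-s-\eta}$.
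3. The first member of the proposed pair is a design $j\ge2$ with $\pi_j\le n^{-1-\eta}$.

By (10) and (15), the first kind has conditional probability at most $11n^{-\eta^2}$. By (15), the second has conditional probability at most $22kn^{1-s-\eta}/V_t$. The third has conditional probability at most $kn^{-\eta}$, because $X$ is an unconditioned posterior draw. Each bound sums to $o(n)$ over $t<T$. By (12), there are $o(n)$ exceptional steps w.o.p.

By (13), every other step after $t_0$ in a good context has one of two forms:

- A *forward* step proposes $(1,j)$ and has $G_j(N)\le(s+O(\eta))\lambda$.
- A *backward* step proposes $(j,1)$ and has $G_j(N)\le(1+O(\eta))\lambda$.

**Step 3: Backward steps.** Formula (3) has the following consequence for a fixed positive vector $\bar w$ and small $\varepsilon$:

$$
G_j(w)\le G_j(\bar w)+O(\varepsilon),\quad w_1\ge\bar w_1-O(\varepsilon)\quad\Longrightarrow\quad w_j\le\bar w_j+O(\varepsilon). \tag{17}
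$$

Indeed, the hypotheses give $\sigma_j^2/w_j\ge\sigma_j^2/\bar w_j-O(\varepsilon)$. The same implication holds with the coordinates 1 and $j$ interchanged.

After $t_0$, a good context has $N/\lambda\ge w^\circ-O(\eta)$, and $G_j(w^\circ)=1$. By (17), a backward step can therefore sample a design $d$ only when

$$
N_d\le(w_d^\circ+O(\eta))\lambda. \tag{18}
$$

By Lemma 5, all steps before $t_0$ in a good context also satisfy (18).

**Step 4: Theorem 3(b).** Here $s=1+\eta$, so forward steps satisfy (18) as well. Apart from exceptional steps, a good context thus receives at most $(|w^\circ|+O(\eta))\lambda$ samples. Hence

$$
T\le\big(b^\circ+O(\eta)+3\delta K+o(1)\big)n\lambda.
$$

Choose $\eta$ small, independently of $A$, and then choose $\delta$ small. This contradicts $b>b^\circ$.

**Step 5: Theorem 4.** In a good context after $t_0$, the empirically best design is design 1. By Proposition 1, $|\hat w_1-w_1^{(s)}|\le\omega$, where $\omega=\omega(\eta)\to0$ as $\eta\to0$.

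Under (9), the coin falls on its less likely side with probability $\kappa$. By (12), this happens at most $2\kappa T+\sqrt n$ times w.o.p. Set these steps aside.

In a remaining forward step, design 1 is sampled only if $N_1<(w_1^{(s)}+\omega)\lambda$. Design $j$ is sampled only if $N_1\ge(w_1^{(s)}-\omega)\lambda$. In the latter case, $G_j(w^{(s)})\ge s$ and (17) give

$$
N_j\le\big(w_j^{(s)}+O(\eta+\omega)\big)\lambda.
$$

Since $w^\circ\le w^{(s)}$, the steps covered by (18) obey the same coordinatewise bounds. Summing over designs and contexts gives

$$
T\le\big(B(s)+O(\eta+\omega)+3\delta K+o(1)\big)n\lambda+2\kappa T.
$$

For small $\eta$ and then small $\delta$, this contradicts $(1-2\kappa)b>B(s)$. ∎
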